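# Implicit Stochastic Gradient Descent Converges on Discontinuous Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation breaks down when the loss of a single datapoint has cliffs, whether these come from exploding gradients or from hard decisions such as threshold units. We show that exact Implicit Stochastic Gradient Descent (ISGD) does not. Without surrogate gradients or knowledge of the data distribution, its average step recovers the part of the gradient of the risk that the cliffs carry. We prove almost sure convergence for subanalytic losses with jumps. Under a smoothness condition on the data we prove convergence for *every* bounded lower semicontinuous loss, with a bound that involves neither the dimension nor the steepness of the cliffs. For threshold networks with noisy units, of any depth and with any weight sharing, the exact update costs $1+o(1)$ forward passes. On a one-unit recurrent network ISGD needs a constant number of steps, whereas every derivative-based method needs exponentially many.

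## 1 Introduction

Training by backpropagation rests on one identity: the average of the per-datapoint gradients is the gradient of the risk. The identity is false for a network that makes hard decisions, as threshold units, quantizers and expert routers do. The loss of a datapoint then has jumps, and differentiation misses their contribution. Recurrent networks with exploding gradients have the same problem in practice, because their cliffs are so steep that they are almost never sampled [16].

The usual remedies have a price. Clipping discards most of the contribution of a cliff. The straight-through estimator [3] replaces it with a surrogate and is biased in general. Random perturbation methods [10, 15] pay a factor that grows with the dimension.

Fagan and Iyengar [11] proposed training neural networks with Implicit Stochastic Gradient Descent (ISGD). They observed that an implicit step halts at the foot of a slope and can find a descent beyond a flat region. Their layer-wise approximation, Implicit Backpropagation (IB), did better than clipping on recurrent networks. Their convergence theorem, however, needs Lipschitz gradients, and it works by showing that the implicit step approaches the explicit one as the learning rate shrinks. This leaves a basic question open. Are there problems that implicit updates solve and explicit updates do not, however well the latter are tuned?

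We show that losses with cliffs are such problems. All of our results concern ISGD with the exact update.

- **Convergence with jumps.** For subanalytic losses whose jumps move with the data, the risk converges almost surely and limit points are critical (Theorem 1). Results of this generality were known for locally Lipschitz losses [6, 9]. As a consequence, ISGD can be run directly on the 0–1 loss of a threshold network (Corollary 3).
- **Convergence for arbitrary losses.** If the data smooth the risk, lower semicontinuity is the only regularity needed. If the expected drop of the loss within distance $r$ is $O(r)$, the mean squared gradient is $O(T^{-1/3})$ after $T$ steps, with no factor for dimension or steepness (Theorem 2).
- **Exact updates at the cost of a forward pass.** For deep, convolutional and recurrent threshold networks with noisy units, the same rate holds with a polynomial constant, and the exact update is cheap (Theorem 4).
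- **An exponential separation.** On a recurrent network with horizon $H$, ISGD needs $O(1)$ steps. Every method that uses only derivatives, of any order, needs $\Omega(2^H)$ queries (Theorem 5).

Section 2 reviews ISGD and related methods. Section 3 states the general convergence theorems and Section 4 derives the updates for threshold networks. Section 5 compares ISGD with explicit methods and Section 6 concludes. Proofs are in the appendices.

## 2 ISGD and related methods

### 2.1 ISGD method

Let $\xi_1,\xi_2,\dots$ be independent copies of a datapoint $\xi$. Throughout, the loss $\ell(\theta,\xi)\in[0,1]$ is measurable, and lower semicontinuous in $\theta\in\mathbb R^p$. The risk and the ridge-regularized risk are
$$F(\theta)=\mathbb E\,\ell(\theta,\xi),\qquad \Phi(\theta)=F(\theta)+\frac\mu2\|\theta\|^2,\qquad \mu\ge0 .$$
From a fixed $\theta_1$, ISGD with learning rates $\eta_t$ takes
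$$\theta_{t+1}\in\arg\min_\theta\Big\{\ell(\theta,\xi_t)+\frac\mu2\|\theta\|^2+\frac1{2\eta_t}\|\theta-\theta_t\|^2\Big\}.$$

It is convenient to separate out the ridge term. For $\tau>0$ define the Moreau envelope and its mean,
$$e_\tau(\theta,\xi)=\min_{\theta'}\Big\{\ell(\theta',\xi)+\frac{\|\theta'-\theta\|^2}{2\tau}\Big\},\qquad F_\tau(\theta)=\mathbb E\,e_\tau(\theta,\xi).$$
Let $\theta^+$ be a measurable choice of minimizer. The *implicit gradient* and its mean are
$$g_\tau(\theta,\xi)=\frac{\theta-\theta^+}{\tau},\qquad m_\tau(\theta)=\mathbb E\,g_\tau(\theta,\xi).$$
Put $\tau_t=\eta_t/(1+\eta_t\mu)$ and $\bar\theta_t=(1-\tau_t\mu)\theta_t$. Completing the square shows that ISGD is
$$\theta_{t+1}=\theta_t-\tau_t\big(\mu\theta_t+g_{\tau_t}(\bar\theta_t,\xi_t)\big).\tag{1}$$
We state all conditions in terms of $\tau_t$. The batch size is one unless stated otherwise. With batch size $B$, the last term of (1) is averaged over $B$ independent datapoints.

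We always write $r=\sqrt{2\tau}$. Comparing $\theta^+$ with $\theta$ gives
$$\frac{\|\theta^+-\theta\|^2}{2\tau}\le\ell(\theta,\xi)-\ell(\theta^+,\xi),\qquad \|\theta^+-\theta\|\le r,\qquad\|g_\tau\|\le\frac2r.\tag{2}$$
Using $\theta^+$ as a candidate in the envelope at $\theta'$ and taking expectations gives
$$F_\tau(\theta')\le F_\tau(\theta)+\langle m_\tau(\theta),\theta'-\theta\rangle+\frac{\|\theta'-\theta\|^2}{2\tau}.\tag{3}$$

A single cliff illustrates the mechanism. Let $\ell(\theta,x)=J\,\mathbf 1\{\theta>x\}$, where $x$ has a continuous density $f$. Backpropagation returns zero almost surely, although $F'(\theta)=Jf(\theta)$. ISGD moves to the foot of the cliff whenever $0<\theta-x<\sqrt{2\tau J}$, so
$$m_\tau(\theta)=\int_0^{\sqrt{2\tau J}}\frac s\tau\,f(\theta-s)\,ds\;\xrightarrow[\tau\to0]{}\;Jf(\theta).$$
Steps of length about $\sqrt\tau$, taken with probability about $\sqrt\tau$, add up to exactly the missing gradient.

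### 2.2 Related methods

The convergence theorems for ISGD that we know of assume convex, weakly convex or smooth losses [1, 8, 17, 18]. Reading ISGD as stochastic gradient descent on $F_\tau$ is standard in that literature [17]. For explicit methods, Davis, Drusvyatskiy, Kakade and Lee [9] and Bolte, Le and Pauwels [6] prove convergence for tame, locally Lipschitz losses. Theorem 1 follows their differential inclusion approach and uses the notion of criticality of Bolte and Pauwels [5]. That limits of gradients of a definable family obey a chain rule is due to Schechtman [19]. We include a proof of the version that we need.

Several estimators have been designed to capture jumps. Likelihood ratios [22], boundary sampling [12] and diagonalisation SGD [21] use a known noise distribution. Kernel estimators [13] add a boundary term with a chosen bandwidth. The closest idea to the calculation above is direct loss minimization [14], where a loss-adjusted perceptron update is shown to tend to the gradient of the task loss. Our contribution is to show that ISGD has this property with no added device, for very general losses, and to prove convergence of its iterates.

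On threshold networks ISGD is a form of the minimal disturbance principle behind Madaline Rule II [23], which tries flipping the units nearest to their thresholds. Section 4 gives convergence theorems for a rule of this kind.

## 3 ISGD without continuity

### 3.1 Subanalytic losses

Globally subanalytic functions include those built from polynomials, comparisons, and analytic functions restricted to compact boxes. On bounded domains this covers the relu, arctan, softmax, sign and top-$k$ operations. We write $\mathbb B(\theta,s)$ for a closed ball.

**Assumption 1.** There are a compact semialgebraic set $\Theta\subset\mathbb R^p$ and a constant $K$ such that:

(a) The datapoint $\xi\in\mathbb R^n$ has a globally subanalytic density, and $\ell$ is globally subanalytic on $\Theta\times\mathbb R^n$.

(b) For every ball $\mathbb B(\theta,s)\subset\Theta$, with probability at least $1-Ks$ the function $\ell(\cdot,\xi)$ is $K$-Lipschitz on that ball.

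(c) $\sum_t\tau_t=\infty$ and $\sum_t\tau_t^{3/2}<\infty$.

Discrete labels fit (a), since they can be generated from a uniform coordinate. Condition (b) says that the jumps move with the data. For example, let a model choose among finitely many Lipschitz branches by the signs of finitely many analytic gates $\gamma_i(\theta,x)$. Suppose that $x$ has a bounded density with compact support, and that $\nabla_x\gamma_i\ne0$ wherever $\gamma_i=0$. A gate can change sign on $\mathbb B(\theta,s)$ only if $|\gamma_i|=O(s)$, which has probability $O(s)$, so (b) holds.

For $\theta\in\operatorname{int}\Theta$, let $D(\theta)$ be the convex hull of all limit points of $m_\tau(\theta')$ as $(\theta',\tau)\to(\theta,0)$.

**Theorem 1.** *Under Assumption 1 there is a finite partition of $\operatorname{int}\Theta$ into $C^1$ manifolds, on each of which $F$ is $C^1$, with the following property. Almost surely on the event that the iterates eventually stay in a compact subset of $\operatorname{int}\Theta$:*

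*(a) $\Phi(\theta_t)$ converges.*

*(b) Every limit point $\theta^*$ satisfies $0\in\mu\theta^*+D(\theta^*)$, and is a stationary point of the restriction of $\Phi$ to the manifold containing it.*

*(c) If $D(\theta^*)$ is a single point, then $\Phi$ is differentiable at $\theta^*$ and $\nabla\Phi(\theta^*)=0$.*

The partition does not depend on the initialization or the learning rates. Some such qualification in (b) is unavoidable. Take $\mu=0$ and two equally likely losses
$$\ell_\pm(\theta)=\tfrac12+\tfrac1{10}\big(-\tfrac\theta2\pm\min\{3\theta,-\theta\}\big)\quad\text{on }[-1,1],$$
extended continuously by constants. For $s>0$ we have $\ell_+(-s)<\ell_+(s)$ and $\ell_-(0)<\ell_-(s)$. Hence ISGD started in $[-1,0]$ never leaves that interval, where it coincides with projected SGD on a linear function. It converges to $0$, although $F'(0)=-1/20$. Here the kink stays at one location for all datapoints. The remaining results give settings in which ISGD reaches true stationarity.

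### 3.2 Arbitrary losses with smooth data

**Assumption 2.** The datapoint is $\xi=(x,y)$ with $x\in\mathbb R^N$, and
$$\ell(\theta,\xi)=\varphi(A_y\theta+x,\,y),$$
where $A_y$ is a matrix and $\varphi(\cdot,y)$ is lower semicontinuous with values in $[0,1]$. Given $y$, the vector $x$ has a density $f_y\in W^{2,1}(\mathbb R^N)$, and
$$\int\big|v^\top A_y^\top\nabla^2f_y(x)A_yv\big|\,dx\le L\qquad\text{for all }y\text{ and all unit vectors }v.$$

The variable $y$ holds the label and any other inputs, and its distribution is arbitrary. The algorithm is not told $f_y$. If $x\sim\mathcal N(0,s^2I)$ one may take $L=\sup_y\|A_y\|^2/s^2$. The case $A_y=I$ is an arbitrary network with noise on its weights. A general $A_y$ allows shared input weights and biases with noise on the pre-activations.

Write $\bar L=L+\mu$. The role of a Lipschitz constant is played by the *expected drop*
$$\omega(\theta,s)=\mathbb E\Big[\ell(\theta,\xi)-\min_{\|\delta\|\le s}\ell(\theta+\delta,\xi)\Big].$$

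**Theorem 2.** *Suppose that Assumption 2 holds and $\tau_t\bar L\le1/4$ for all $t$.*

*(a) If $\mu>0$, $\tau_t\to0$ and $\sum_t\tau_t=\infty$, then*
$$\lim_{T\to\infty}\frac{\sum_{t=1}^T\tau_t\,\mathbb E\|\nabla\Phi(\theta_t)\|^2}{\sum_{t=1}^T\tau_t}=0 .$$

*(b) If $\omega(\theta,s)\le Ks$ for all $\theta$ and $s$, and $\tau_t=\tau$ is constant, then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(\theta_t)\|^2\le\frac{4\Phi(\theta_1)}{\tau T}+40\bar LK\sqrt\tau+6L^3\tau^2 .$$
*With $\tau\propto T^{-2/3}$ this is $O(T^{-1/3})$.*

Part (a) has the same conclusion as the convergence theorem of [11], but asks only lower semicontinuity of the individual losses.

The constant $K$ measures how often cliffs occur and ignores how steep they are. Consider a recurrent network with fixed nonnegative recurrent weights of any size and a continuous nondecreasing activation. Let its $N$ pre-activations, counted over all time steps, receive the input $u=A_y\theta+x$. Suppose that $x\sim\mathcal N(0,I)$ and that the rows of $A_y$ have norm at most one. Let the loss be a 1-Lipschitz function of an output $o(u)\in[0,1]$ that is continuous and nondecreasing in the states. The drop within distance $s$ is at most $o(u+s\mathbf 1)-o(u-s\mathbf 1)$. Its mean is at most the total variation distance between two standard Gaussians whose means are $2s\sqrt N$ apart. So we may take $K=\sqrt N$ and $L=N$, even when the gradients are exponentially large.

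## 4 ISGD updates for threshold networks

### 4.1 Generic update

Number the units $j=1,\dots,N$ in order of evaluation, counting each position of a convolution and each time step separately. Unit $j$ outputs $h_j=\operatorname{sign}(q_j)$, where
$$q_j=\langle z_j,\theta\rangle+c_j$$
and $z_j,c_j$ are determined by the datapoint and by $h_1,\dots,h_{j-1}$. This allows any depth and any weight sharing. Given the datapoint, the loss is a function $\lambda(h)\in[0,1]$ of the sign pattern, for example the 0–1 loss of the last unit.

Let $C_h$ be the polyhedron of parameters for which $h_jq_j\ge0$ for all $j$, with $z_j,c_j$ computed from $h$. We resolve ties by setting $\ell(\theta,\xi)=\min\{\lambda(h):\theta\in C_h\}$, which is lower semicontinuous. Then $\theta^+$ is the projection of $\theta$ onto a cell that minimizes
$$\lambda(h)+\frac{\operatorname{dist}(\theta,C_h)^2}{2\tau}.\tag{4}$$

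By (2), only cells within distance $r$ matter. To list them, run a forward pass that follows the sign of $q_j$ when $|q_j|>r\|z_j\|$ and explores both signs otherwise. We call the second case a *fork*. The other signs cannot change within $\mathbb B(\theta,r)$, so every relevant pattern is a leaf of the resulting tree.

For each leaf, project $\theta$ onto the intersection of the half-spaces of its forks. Discard the leaf if that intersection is empty or farther than $r$. Otherwise this is the projection onto $C_h$. Comparing the values (4) gives the exact update.

### 4.2 Noise-free networks

Let every unit see the input and the earlier units:
$$q_j=\langle w_j,x\rangle+\sum_{k<j}v_{jk}h_k+b_j ,$$
with all weights and biases trained. Let the label $y$ take finitely many values, and let $\lambda$ depend only on $h$ and $y$. Suppose that the joint density $f(x,y)$ is continuous, compactly supported and globally subanalytic in $x$.

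**Corollary 3.** *Let $\mu=0$, $\sum_t\tau_t=\infty$ and $\sum_t\tau_t^{3/2}<\infty$. Then the iterates are bounded. Almost surely on the event that every $\|w_j\|$ stays bounded away from zero, the risk $F(\theta_t)$ converges, and $\nabla F(\theta^*)=0$ at every limit point $\theta^*$ at which no two of the $w_j$ are parallel.*

Here $F$ is the exact risk of the deterministic network, for instance its probability of misclassification.

### 4.3 Rate and run time for noisy units

**Assumption 3.** The datapoint is $\xi=(x,y)$ with $x\in\mathbb R^N$. The quantities $z_j$ and $c_j-x_j$ depend only on $y,h_1,\dots,h_{j-1}$, and $\|z_j\|\le1$. The loss $\lambda$ depends only on $h$ and $y$. Given $y$, the $x_j$ are independent, with $C^1$ densities satisfying $f_j\le\rho$ and $|f_j'|\le\rho^2$.

The $x_j$ may be input currents or hardware noise. Their densities are unknown and may depend on $y$. Put $\kappa=N\rho$, $L=2\kappa^2$ and $\bar L=L+\mu$.

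**Theorem 4.** *Under Assumption 3 the following hold with an absolute constant $C$.*

*(a) With $\tau_t=T^{-2/3}/(4\bar L)$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(\theta_t)\|^2\le C\bar L\,\big(1+\Phi(\theta_1)\big)\,T^{-1/3}.$$

*(b) With $\tau_t=T^{-1/2}/(4\bar L)$ and batch size $\lceil T^{1/4}\rceil$, the same bound holds with $T^{-1/2}$ in place of $T^{-1/3}$.*

*(c) If $\tau\bar L\le1/4$, the expected cost of the exact update for one datapoint is at most $1+C\kappa\sqrt\tau$ forward passes, where a pass is counted as at least $p$ operations.*

The constants are polynomial in the number of units and contain no product of weight norms. Weight sharing, which [11] identified as an obstacle to implicit updates, causes no difficulty here because forks are rare.

## 5 Comparison with explicit methods

We use a piecewise linear version of the one-unit cliff of [16]. For a unit vector $v\in\mathbb R^p$, a horizon $H\ge2$ and $x\sim\mathcal N(0,1)$, let
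$$h_0=\operatorname{hardtanh}(\langle v,\theta\rangle+x),\qquad h_k=\operatorname{hardtanh}(2h_{k-1}),\qquad\ell(\theta,x)=\frac{1+h_H}2 .$$
Take $\mu=1$. A method *succeeds* if it outputs $\theta$ with $\|\nabla\Phi(\theta)\|\le0.1$.

An explicit method may be randomized and adaptive, but it learns about $v$ and the data only through queries. A query names a point $\theta$ and a datapoint, new or previously used. The answer consists of the derivatives of that loss at $\theta$, of every positive order.

**Theorem 5.**

*(a) There are absolute constants $T$ and $\tau$ such that, for all $p$, $H$ and $v$, a uniformly chosen one of the first $T$ ISGD iterates from $\theta_1=0$ succeeds with probability at least $0.9$.*

*(b) For every explicit method making $Q$ queries, there is a $v$ for which it succeeds with probability at most $e^{-4p/9}+Q\,2^{-H}$.*

*(c) If the queries also return the value of the loss, the same holds with the bound $2^Q(e^{-4p/9}+2^{-H})$.*

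**Clipping and higher-order methods.** Part (b) covers backpropagation with any clipping, momentum or adaptive learning rate, as well as Newton-type updates. So the benefit of ISGD cannot be recovered from a Taylor expansion of the loss, of any order.

**IB.** The proof of (b) also applies to IB. Away from the cliff, the gradient backpropagated to $h_0$ is zero, and the IB update reduces to weight decay. Linearizing the higher layers loses the property that makes exact ISGD work.

**Loss values.** By (c), perturbation and line search methods need $\Omega(\min\{p,H\})$ queries. Thus no explicit method is free of both the dimension and the steepness.

## 6 Conclusion

We have shown that ISGD converges on losses that are not continuous, and that on cliffs it can be exponentially faster than any derivative-based method. The implicit update bounds the size of a step, as clipping does, but it preserves the average contribution of each cliff.

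The results have limits. They concern stationarity, and we do not claim that the exponents are optimal. When the noise distribution is known, likelihood ratios give a better exponent, with a constant that grows with the number of noise variables. Noise-free layers that see only binary inputs violate Assumption 1(b), since their jumps do not move with the data. Finally, we have given an efficient exact update only for threshold networks. Finding cheap approximations for other architectures that preserve the mean step $m_\tau$ is a natural next problem.

## A Convergence theorem for subanalytic losses

**Notation.** *Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use the following standard facts [20].

- An infinite definable subset of $\mathbb R$ contains an interval.
- Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.
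- Definable families of nonempty sets have definable selections.
- A definable set splits into finitely many $C^1$ cells on which a given definable function is $C^1$. Each cell is definably diffeomorphic to a point or an open cube.
- Taking the closure of a definable set preserves its dimension.

We also use two theorems.

**Integration [4].** *If $a(u,\xi)$ is globally subanalytic and integrable in $\xi$ for each $u$, then $u\mapsto\int a(u,\xi)\,d\xi$ is definable.*

**Stochastic approximation ([9, Theorem 3.2]; see also [7]).** *Let $X$ be compact, and let $G:X\rightrightarrows\mathbb R^p$ be bounded, with closed graph and nonempty convex values. Let $\theta_{t+1}=\theta_t+\tau_t(y_t+n_t)$ be a sequence in $X$. Suppose that:*

- *$\sum\tau_t=\infty$, $\sum\tau_t^2<\infty$, the $y_t$ are bounded, and $\sum\tau_tn_t$ converges;*
- *$\operatorname{dist}(y_t,G(\theta))\to0$ along every subsequence on which $\theta_t\to\theta$;*
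- *$\Phi$ is continuous and takes finitely many values on $\{\theta:0\in G(\theta)\}$;*
- *along every absolutely continuous solution $z:[0,\infty)\to X$ of $\dot z\in G(z)$, the function $\Phi$ is nonincreasing, and it is nonconstant if $0\notin G(z(0))$.*

*Then $\Phi(\theta_t)$ converges and every limit point $\theta$ satisfies $0\in G(\theta)$.*

**Lemma 1.** *If $\mathbb B(\theta,r)\subset\Theta$, then*
$$\mathbb E\|g_\tau\|\le4K,\qquad\mathbb E\|g_\tau\|^2\le4K^2+\frac{4K}r,\qquad0\le F(\theta)-F_\tau(\theta)\le2Kr .$$
*Moreover, $F$ is locally Lipschitz on $\operatorname{int}\Theta$.*

*Proof.* If the loss is $K$-Lipschitz on the ball, the first inequality of (2) gives $\|g_\tau\|\le2K$. The other case has probability at most $Kr$, and there $\|g_\tau\|\le2/r$. This proves the two moment bounds. The same two cases give
$$\mathbb E\sup_{\|\delta\|\le s}|\ell(\theta+\delta,\xi)-\ell(\theta,\xi)|\le2Ks$$
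whenever $\mathbb B(\theta,s)\subset\Theta$, which proves the other claims. ∎

**Lemma 2.** *Let $I$ be an open interval and let $a:I\times(0,\tau_0)\to\mathbb R$ be definable. Suppose that $a(u,\tau)\to a_0(u)\in\mathbb R$ as $\tau\to0$, for each $u$. Then for all but finitely many $u$, the derivative $\partial_ua(u,\tau)$ exists for small $\tau$ and tends to $a_0'(u)$.*

*Proof.* The set of points near which $a$ is not $C^1$ has dimension at most one. It therefore meets all but finitely many lines $\{u\}\times(0,\tau_0)$ in finite sets. So for all but finitely many $u$, both $a_0'(u)$ and $b(u)=\lim_{\tau\to0}\partial_ua(u,\tau)\in[-\infty,\infty]$ exist.

Suppose that $b>a_0'$ on an infinite set, and hence on an interval. For each $u$ in this interval there are a rational $c$ and an integer $k$ with the following property: $a_0'(u)<c$, and for all $\tau<1/k$ the function $a$ is $C^1$ near $(u,\tau)$ with $\partial_ua(u,\tau)>c$.

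There are countably many pairs $(c,k)$, so one pair works for infinitely many $u$. By definability it works on an interval $[u_1,u_2]$. Integrating and letting $\tau\to0$ gives $a_0(u_2)-a_0(u_1)\ge c(u_2-u_1)$. This contradicts $a_0'<c$. The case $b<a_0'$ is symmetric. ∎

**Lemma 3.** *There is a finite partition of $\operatorname{int}\Theta$ into definable $C^1$ manifolds $M$ such that $F|_M$ is $C^1$ and*
$$\langle v,e\rangle=d(F|_M)(\theta)\,e\qquad\text{for all }\theta\in M,\ v\in D(\theta),\ e\in T_\theta M.\tag{5}$$

*Proof.* When $\mathbb B(\theta,r)\subset\Theta$, the minimum defining $e_\tau$ can be taken over $\Theta$. On this set $e_\tau(\theta,\xi)$ is globally subanalytic in $(\theta,\tau,\xi)$. By the integration theorem, $F_\tau(\theta)$ is definable there, and so is $F$ on $\Theta$.

Let $S$ be the set of triples $(\theta,\tau,w)$ such that $\tau>0$, $\mathbb B(\theta,2r)\subset\Theta$, and (3) holds with $w$ in place of $m_\tau(\theta)$ for all $\theta'\in\mathbb B(\theta,r)$. Let $D_0(\theta)=\{v:(\theta,0,v)\in\overline S\}$. Both $S$ and $D_0$ are definable, and $D\subset\operatorname{conv}D_0$ by (3). It is enough to prove (5) for $D_0$.

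*Step 1: curves.* Let $\gamma:I\to\operatorname{int}\Theta$ be definable and $C^1$, and let $v(u)\in D_0(\gamma(u))$ be definable. For small $\tau$ put
$$d(u,\tau)=\inf\big\{\|\theta-\gamma(u)\|+\|w-v(u)\|:(\theta,\tau,w)\in S\big\}.$$
For each $u$ we have $\liminf_{\tau\to0}d(u,\tau)=0$. The limit exists by definability, so it is zero. Select definably $(\theta(u,\tau),\tau,w(u,\tau))\in S$ attaining the infimum to within $\tau$, and set $a(u,\tau)=F_\tau(\theta(u,\tau))$. As $\tau\to0$,
$$\theta(u,\tau)\to\gamma(u),\qquad w(u,\tau)\to v(u),\qquad a(u,\tau)\to F(\gamma(u)),$$
the last by Lemma 1.

Wherever $\partial_ua$ and $\partial_u\theta$ exist, apply the inequality defining $S$ to increments of $u$ of both signs. This gives $\partial_ua=\langle w,\partial_u\theta\rangle$. Now apply Lemma 2 to $a$ and to each coordinate of $\theta$. We obtain
$$(F\circ\gamma)'(u)=\langle v(u),\gamma'(u)\rangle\quad\text{for all but finitely many }u.$$

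*Step 2: induction on dimension.* We show that every definable subset of $\operatorname{int}\Theta$ has a partition as claimed. Finite sets are trivial. In general, split the set into cells on which $F$ is $C^1$. Let $\psi:(0,1)^k\to M$ parametrize one of them, with $k\ge1$. Define
$$Z_i=\big\{u:\langle v,\partial_i\psi(u)\rangle\ne\partial_i(F\circ\psi)(u)\text{ for some }v\in D_0(\psi(u))\big\}.$$
By Step 1 and definable selection, $Z_i$ contains no segment parallel to the $i$th axis. So the closure $Z$ of $\bigcup_iZ_i$ in the cube has dimension less than $k$. Identity (5) holds on the manifold $M\setminus\psi(Z)$, and the induction hypothesis applies to $\psi(Z)$. ∎

**Proof of Theorem 1.** It suffices to treat, for each integer $k$, the event that the iterates eventually stay in $X=\{\theta:\operatorname{dist}(\theta,\Theta^c)\ge1/k\}$. We apply the stochastic approximation theorem to a tail of (1), with
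$$G(\theta)=-\mu\theta-D(\theta),\qquad y_t=-\mu\theta_t-m_{\tau_t}(\bar\theta_t),\qquad n_t=\big(m_{\tau_t}(\bar\theta_t)-g_{\tau_t}(\bar\theta_t,\xi_t)\big)\mathbf 1\{\theta_t\in X\}.$$

Beyond a deterministic time, Lemma 1 applies at $\bar\theta_t$ whenever $\theta_t\in X$. The $n_t$ are martingale differences with $\mathbb E\|\tau_tn_t\|^2=O(\tau_t^{3/2})$. Hence $\sum\tau_tn_t$ converges almost surely.

By Lemma 1, $y_t$ and $G$ are bounded and $G$ has nonempty values. The set of limit points defining $D$ has a closed graph, and by Carathéodory's theorem so does its convex hull. Since $\bar\theta_t-\theta_t\to0$, the condition on subsequences follows from the definition of $D$.

If $0\in G(\theta)$ and $\theta\in M$, then $\theta$ is stationary for $\Phi|_M$ by (5). The stationary points of $\Phi|_M$ form finitely many $C^1$ cells, and $\Phi$ is constant on each. So $\Phi$ takes finitely many values on the zeros of $G$.

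Let $z$ solve $\dot z\in G(z)$. The function $\Phi\circ z$ is locally absolutely continuous by Lemma 1. Fix $M$. Almost every time in $\{s:z(s)\in M\}$ is an accumulation point of that set at which $z$ and $\Phi\circ z$ are differentiable. Computing the derivatives along the set shows that $\dot z\in T_zM$ and $(\Phi\circ z)'=d(\Phi|_M)\dot z$. Since $-\dot z\in\mu z+D(z)$, identity (5) gives
$$(\Phi\circ z)'=-\|\dot z\|^2\quad\text{almost everywhere}.$$
So $\Phi\circ z$ is nonincreasing. If it is constant, then $z$ is constant and $0\in G(z(0))$. This proves (a) and (b).

For (c), let $D(\theta^*)=\{v\}$ and $\varepsilon>0$. For all small $\tau$ we have $\|m_\tau-v\|\le\varepsilon$ on a fixed ball around $\theta^*$. For $\theta$ in that ball, sum (3) over ever finer subdivisions of the segment from $\theta^*$ to $\theta$, in both directions. This gives
$$|F_\tau(\theta)-F_\tau(\theta^*)-\langle v,\theta-\theta^*\rangle|\le\varepsilon\|\theta-\theta^*\|.$$
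Letting $\tau\to0$ shows that $\nabla F(\theta^*)=v$. By (b), $v=-\mu\theta^*$. ∎

## B Convergence theorem for smooth data

**Notation.** For differentiable $F$, define the bias and the second moment
$$\beta_\tau(\theta)=\|m_\tau(\theta)-\nabla F(\theta)\|,\qquad V_\tau(\theta)=\mathbb E\|g_\tau(\theta,\xi)\|^2 .$$
Let $\beta_t,V_t$ be their values at $(\tau_t,\bar\theta_t)$. Let $\mathbb E_t$ denote expectation given the past up to $\theta_t$.

**Lemma 4.** *Suppose that $\nabla F$ is $L$-Lipschitz and $\tau_t\bar L\le1/4$. With batch size $B$, put $R_t=6\beta_t^2+6L^3\tau_t^2+2\bar L\tau_tV_t/B$. Then*
$$\mathbb E_t\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac{\tau_t}4\|\nabla\Phi(\theta_t)\|^2+\frac{\tau_t}4R_t,\tag{6}$$
$$\sum_{t=1}^T\tau_t\,\mathbb E\|\nabla\Phi(\theta_t)\|^2\le4\Phi(\theta_1)+\sum_{t=1}^T\tau_t\,\mathbb ER_t.\tag{7}$$

*Proof.* A nonnegative function $a$ with $L$-Lipschitz gradient satisfies $\|\nabla a\|^2\le2La$. Applying this to $F$ and $1-F$ gives $\|\nabla F\|^2\le L$.

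Drop the index $t$ and let $M=\mu\theta+m_\tau(\bar\theta)$. By smoothness of $\Phi$ and $\tau\bar L\le1$,
$$\begin{aligned}\mathbb E_t\Phi(\theta_{t+1})&\le\Phi-\tau\langle\nabla\Phi,M\rangle+\frac{\bar L\tau^2}2\Big(\|M\|^2+\frac VB\Big)\\&\le\Phi-\frac\tau2\|\nabla\Phi\|^2+\frac\tau2\|M-\nabla\Phi\|^2+\frac{\bar L\tau^2V}{2B}.\end{aligned}$$
We have $\|\theta-\bar\theta\|=\tau\mu\|\theta\|\le\tau(\|\nabla\Phi\|+\sqrt L)$. Therefore
$$\|M-\nabla\Phi\|^2\le\big(\beta+L\|\theta-\bar\theta\|\big)^2\le3\beta^2+\tfrac3{16}\|\nabla\Phi\|^2+3L^3\tau^2 .$$
This gives (6). Summing and using $\Phi\ge0$ gives (7). ∎

**Lemma 5.** *Under Assumption 2, $\nabla F$ is $L$-Lipschitz, $\omega(\cdot,s)$ is continuous, and*
$$\beta_\tau(\theta)^2\le4L\,\omega(\theta,r),\qquad\tau V_\tau(\theta)\le2\,\omega(\theta,r).$$

*Proof.* Let $\psi$ be measurable with values in $[0,1]$. Then
$$\mathbb E[\psi(A_y\theta+x,y)\mid y]=\int\psi(u,y)f_y(u-A_y\theta)\,du .$$
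This is a $C^2$ function of $\theta$ with values in $[0,1]$ and Hessian of norm at most $L$. Its gradient is bounded by $\sqrt L$, so we may average over $y$. Hence $\theta\mapsto\mathbb E\,\psi(A_y\theta+x,y)$ has an $L$-Lipschitz gradient.

Apply this with $\psi(u,y)$ equal to each of
$$\varphi(u,y),\qquad\min_{\|\delta\|\le s}\varphi(u+A_y\delta,y),\qquad\min_\delta\Big\{\varphi(u+A_y\delta,y)+\frac{\|\delta\|^2}{2\tau}\Big\}.$$
The first two choices give the claims about $F$ and $\omega$. The third shows that $\nabla F_\tau$ is $L$-Lipschitz *uniformly in $\tau$*. Since $F_\tau$ is differentiable, (3) forces $m_\tau=\nabla F_\tau$.

The function $F-F_\tau$ is nonnegative, has a $2L$-Lipschitz gradient, and is at most $\omega(\cdot,r)$ by (2). Hence
$$\beta_\tau^2=\|\nabla(F-F_\tau)\|^2\le4L(F-F_\tau)\le4L\,\omega(\cdot,r).$$
Finally, taking expectations in the first inequality of (2) gives $\tau V_\tau/2\le\omega(\cdot,r)$. ∎

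**Proof of Theorem 2.** By Lemma 5,
$$R_t\le28\bar L\,\omega(\bar\theta_t,\sqrt{2\tau_t})+6L^3\tau_t^2 .$$
Part (b) follows from (7) and $28\sqrt2<40$.

For (a), note that $R_t$ is bounded, since $\omega\le1$. Also
$$\|\nabla\Phi\|^2\ge\tfrac12\mu^2\|\theta\|^2-L\ge\mu(\Phi-1)-L .$$
So (6) gives $\mathbb E\Phi(\theta_{t+1})\le(1-\tau_t\mu/4)\,\mathbb E\Phi(\theta_t)+c\tau_t$ for a constant $c$. It follows that $\mathbb E\Phi(\theta_t)$ is bounded, and hence so is $\mathbb E\|\bar\theta_t\|^2$.

By lower semicontinuity and dominated convergence, $\omega(\theta,s)$ decreases to zero as $s\to0$. By Dini's theorem the convergence is uniform on compact sets. Together with the moment bound this gives $\mathbb ER_t\to0$. Dividing (7) by $\sum_{t\le T}\tau_t\to\infty$ completes the proof. ∎

## C Threshold networks

**Notation.** Let $q_j,z_j$ be the values in the ordinary forward pass at $\theta$. Let $h^{j\pm}$ be the pattern obtained by forcing $h_j=\pm1$ and recomputing the later units. Define
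$$J_j=\lambda(h^{j+})-\lambda(h^{j-}),\qquad\hat g_j=\frac{q_jz_j}{\tau\|z_j\|^2}\,\mathbf 1\big\{q_jJ_j>0,\ q_j^2<r^2\|z_j\|^2|J_j|\big\},$$
with $\hat g_j=0$ if $z_j=0$. For fixed $z_j$ and $J_j$, direct integration gives
$$\int\hat g_j\,dq_j=J_jz_j,\qquad\int\|\hat g_j\|\,dq_j=|J_j|\,\|z_j\|.\tag{8}$$
Let $E_j$ be the event that unit $j$ is a fork in the ordinary forward pass. Let $E$ be the event that the tree has at least two forks.

**Lemma 6.** *In the settings of Corollary 3, with all $w_j\ne0$, and of Theorem 4,*
$$\mathbb E\Big\|g_\tau-\sum_j\hat g_j\Big\|\le\frac4r\sum_j\mathbb P(E_j\cap E).$$

*Proof.* With no fork, $g_\tau$ and all the $\hat g_j$ vanish. With exactly one fork, at unit $j$, the only alternative to staying is to move by $-q_jz_j/\|z_j\|^2$. In (4) this costs $q_j^2/(r^2\|z_j\|^2)$ and gains $\operatorname{sign}(q_j)J_j$.

Ties have probability zero. Under Assumption 3 this is because $q_j$ has a density given $z_j$ and $J_j$. In the noise-free case a tie puts $x$ in the zero set of one of finitely many polynomials $q_j^2-r^2|J_j|\,\|z_j\|^2$. None of them vanishes identically, because $q_j$ is a nonconstant affine function of $x$ and $\|z_j\|\ge1$. So $g_\tau=\sum_j\hat g_j$ almost surely outside $E$.

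On $E$ we use $\|g_\tau\|\le2/r$ and $\|\hat g_j\|\le(2/r)\mathbf 1_{E_j}$. The first fork lies on the ordinary forward pass, so $E\subset\bigcup_jE_j$. ∎

**Proof of Corollary 3.** Each cell $C_h$ is a closed convex cone, and projection onto such a cone does not increase the norm. So the iterates are bounded.

For each unit $j$ and each pattern $a$ of the earlier units, the equation $q_j=0$ defines a hyperplane $H_{j,a}(\theta)$ in input space, with normal $w_j$. Let $\Theta$ be a compact semialgebraic set on which no $w_j$ vanishes. The loss is constant on $\mathbb B(\theta,s)\subset\Theta$ unless $x$ is within $O(s)$ of one of these finitely many hyperplanes. So Assumption 1 holds. Countably many such $\Theta$ cover the event in the statement. By Theorem 1, it remains to show that $m_\tau(\theta)$ has a limit as $(\theta,\tau)\to(\theta^*,0)$.

On $E$, the input is within $O(r)$ of hyperplanes of two different units. Their normals are uniformly non-parallel near $\theta^*$, so $\mathbb P(E)=O(r^2)$. Lemma 6 then gives $m_\tau=\sum_j\mathbb E\hat g_j+O(r)$.

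Split $\mathbb E\hat g_j$ according to the label $y$ and the earlier pattern $a$. Integrate first along lines parallel to $e=w_j^*/\|w_j^*\|$. Almost every such line meets $H_{j,a}(\theta^*)$ at a point $x^*$ that lies on no hyperplane of another unit. Near $(\theta^*,x^*)$, the earlier pattern and $J_j$ are constant, while $z_j$ and $f$ are continuous. Substituting $q_j=rs$ and using (8), the line integral tends to
$$\mathbf 1\{\text{the earlier pattern is }a\}\;J_j\,z_j\,f(x^*,y)\,/\,\|w_j^*\|,$$
evaluated at $(\theta^*,x^*)$. The line integrals are uniformly bounded and vanish outside a bounded set of lines. Dominated convergence gives the required limit. ∎

**Lemma 7.** *Under Assumption 3, $\nabla F$ is $2\kappa^2$-Lipschitz, $\beta_\tau\le33\kappa^2r$ and $V_\tau\le8\kappa/r$.*

*Proof.* Condition on $y$ and write $u_j=q_j-x_j$.

*Smoothness.* The law of $h$ is a product of conditional probabilities $\pi_j(h_j\mid h_1,\dots,h_{j-1})$, where $\pi_j(+1\mid\cdot)=\mathbb P(x_j\ge-u_j)$. Differentiating one factor at a time gives
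$$\nabla F(\theta)=\sum_j\mathbb E\big[f_j(-u_j)\,J_j\,z_j\big].\tag{9}$$
Along a unit direction in $\theta$ we have $\sum_{h_j}|\pi_j'|\le2\rho$ and $\sum_{h_j}|\pi_j''|\le2\rho^2$. Sum over $h_N,\dots,h_1$ in turn. The second derivative of the law of $h$ then has $\ell_1$ norm at most $2N\rho^2+4N(N-1)\rho^2\le4\kappa^2$. It has total mass zero and $\lambda\in[0,1]$, so the Hessian of $F$ has norm at most $2\kappa^2$.

*Second moment.* Reveal $x_1,\dots,x_N$ in order. Given the past, any node of the tree is a fork with probability at most $2\rho r$. So a fork exists with probability at most $2\kappa r$. Hence $V_\tau\le(2/r)^2\cdot2\kappa r=8\kappa/r$.

*Bias.* On $E_j\cap E$ one of two things happens. Either an earlier unit is a fork, or a later unit is a fork along $h^{j+}$ or along $h^{j-}$. Therefore $\mathbb P(E_j\cap E)\le2N(2\rho r)^2$, and Lemma 6 gives
$$\mathbb E\Big\|g_\tau-\sum_j\hat g_j\Big\|\le32\kappa^2r .$$
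The quantities $u_j$, $z_j$ and $J_j$ do not depend on $x_j$. Given all the other variables, $q_j$ has density $f_j(q_j-u_j)$. For $|q_j|\le r$ this is within $\rho^2r$ of $f_j(-u_j)$. By (8),
$$\big\|\mathbb E\hat g_j-\mathbb E[f_j(-u_j)J_jz_j]\big\|\le\rho^2r .$$
Summing over $j$ and using (9) gives $\beta_\tau\le32\kappa^2r+N\rho^2r\le33\kappa^2r$. ∎

**Proof of Theorem 4.** Let $\tau=T^{-a}/(4\bar L)$. Then $\kappa^2r^2\le\bar L\tau=T^{-a}/4$. Lemmas 4 and 7 give
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(\theta_t)\|^2\le C\bar L\Big(\Phi(\theta_1)T^{a-1}+T^{-a}+\frac{T^{-a/2}}B\Big).$$
Taking $a=2/3$ proves (a), and taking $a=1/2$ proves (b).

For (c), consider a leaf with $k$ forks. It requires one forward pass, $O(k^2)$ inner products, and a projection onto $k$ half-spaces. The projection can be found by trying all $2^k$ active sets. The total cost is $O(4^k)$ passes.

Let $W$ be the sum of $4^k$ over the leaves. As the tree grows by one level, each node's contribution to this sum is multiplied by $8$ with probability at most $2\rho r$, and is otherwise unchanged. Since $\kappa r\le1/2$,
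$$\mathbb EW\le(1+14\rho r)^N\le e^{14\kappa r}=1+O(\kappa r).$$
If $W=1$ the cost is one pass. Otherwise $W\ge8$ and the cost is $O(W-1)$ passes. ∎

## D Lower bounds for explicit methods

**Proof of Theorem 5.** Write $s=\langle v,\theta\rangle+x$, so that $h_H=\operatorname{hardtanh}(2^Hs)$. Let $\phi$ be the standard normal density.

(a) Assumption 2 holds with $A=v^\top$ and $L=1$, because $\int|\phi''|=4\phi(1)<1$. The loss is nondecreasing in $s$ and has total rise one. Hence $\omega(\theta,r)\le r\max\phi\le0.4\,r$. The claim follows from Theorem 2(b) and Markov's inequality.

(b) and (c). We first bound the chance that a fixed output succeeds. We have $\nabla\Phi(\theta)=\theta+av$, where $a\le0.4$ is the average of $\phi$ over the interval $\langle v,\theta\rangle\pm2^{-H}$. If $\theta$ succeeds, then $\|\theta\|\le0.5$, so $a\ge\phi(0.75)>0.3$. From $\|\theta+av\|\le0.1$ it follows that $\theta\ne0$ and
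$$\big\langle-\theta/\|\theta\|,\,v\big\rangle\ge\sqrt{8/9}.$$
Draw $v$ uniformly from the unit sphere. For a unit vector $u$ and $0\le c<1$, the cap $\{v:\langle u,v\rangle\ge c\}$ has measure at most $e^{-pc^2/2}$ [2, Lemma 2.2]. So a fixed output succeeds with probability at most $e^{-4p/9}$.

Say that a query *hits the cliff* if $|s|\le2^{-H}$. A fixed query does so with probability at most $2^{-H}$. A query that misses the cliff returns zero for every derivative, and a loss value in $\{0,1\}$.

Fix the internal randomness of the method. In case (b), until it hits the cliff, the method follows a single sequence of $Q$ queries and one output that do not depend on $v$ or the data. In case (c) it follows a binary tree that does not depend on them either, with fewer than $2^Q$ queries and at most $2^Q$ outputs. A union bound over these queries and outputs gives the stated probabilities on average over $v$. Hence they hold for some $v$. ∎
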